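# On the Primal Convergence of PDHG without Extrapolation: Optimal Nonergodic Rates for Bounded Dual Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual hybrid gradient algorithm (PDHG) without extrapolation can cycle when its step sizes are constant. We ask what can be gained by varying the step sizes and changing nothing else. A planar example shows that no positive step sizes, even adaptive ones, make the primal-dual pair converge in general. The primal iterate alone behaves much better. Suppose that the dual set is bounded, the primal step sizes are nonincreasing, and the product of the two step sizes is a constant at most $1/\|A\|^2$. We prove that the last primal iterate then obeys a bound of the kind known for the subgradient method, but with an error term one order higher in the step size. Neither smoothness nor strong convexity is assumed. Consequently, a schedule depending on the number $N$ of iterations gives an $O(1/N)$ objective error. If the primal objective is sharp, as in matrix games and in linear programs with box-constrained multipliers, geometric step sizes tuned to the condition number $\kappa$ make the whole primal sequence converge, with complexity $O(\kappa\log(1/\epsilon))$. Both orders are optimal for first-order methods, and no averaging or restarting is used.

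**Key words.** primal-dual hybrid gradient algorithm, Arrow–Hurwicz method, step sizes, nonergodic convergence rate, linear convergence

**AMS subject classifications.** 90C25, 90C47, 65K10

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y).\tag{1.1}$$

Here $A$ is a real matrix, $\mathcal X$ and $\mathcal Y$ are closed convex sets, and $\theta_1,\theta_2$ are real-valued convex functions. We assume that a saddle point exists. Starting from $(x^0,y^0)\in\mathcal X\times\mathcal Y$, the PDHG of Zhu and Chan [20], a proximal form of the Arrow–Hurwicz method [2], computes

$$\left\{\begin{array}{l}x^{k}=\arg\min\{\Phi(x,y^{k-1})+\frac{r_k}{2}\|x-x^{k-1}\|^2\mid x\in\mathcal X\},\\[2pt] y^{k}=\arg\max\{\Phi(x^{k},y)-\frac{s_k}{2}\|y-y^{k-1}\|^2\mid y\in\mathcal Y\},\end{array}\right.\qquad k\ge1,\tag{1.2}$$

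with positive step sizes $1/r_k$ and $1/s_k$. In imaging, the output of interest is $x^k$, and its quality is measured by

$$P(x):=\max_{y\in\mathcal Y}\Phi(x,y).$$

We write $P^*$ for the minimum of $P$ on $\mathcal X$, $\mathcal X^*$ for the set of minimizers, and $\operatorname{dist}(x)$ for the distance from $x$ to $\mathcal X^*$.

He, You, and Yuan [10] asked how the step sizes in (1.2) should be chosen. They exhibited a linear program on which constant steps produce a cycle (see also [9]), and they obtained convergence and an ergodic $O(1/N)$ rate when $\theta_1$ is strongly convex. For vanishing primal steps and growing dual steps, primal convergence was proved in [3, 6] by treating (1.2) as an approximate subgradient method. That viewpoint leads only to the subgradient rate $1/\sqrt N$.

Without strong convexity, faster rates have required more than (1.2). Extrapolation with averaging gives $O(1/N)$ [4], as does smoothing with momentum [16]. Extrapolation with averaging and restarts gives the optimal linear rate for linear programs [1]. Recently, $O(1/N)$ rates for the *averaged* iterates of (1.2) with constant steps were obtained for matrix games [12, 13] and for Lipschitz functions on bounded sets [17]. It is also shown in [13] that these rates fail for the last iterate.

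We show that step sizes alone suffice for the primal iterate, although they cannot suffice for the pair (Proposition 3.1). Let $\mathcal Y$ have diameter at most $D>0$, fix $L>0$ with $L\ge\|A\|$, and take

$$r_k=1/\tau_k,\qquad s_k=L^2\tau_k,\qquad \tau_1\ge\tau_2\ge\cdots>0.\tag{1.3}$$

Put $G:=LD$ and $T_k:=\tau_k+\dots+\tau_N$. Our main result, Theorem 4.6, implies that for $N\ge2$ and an absolute constant $C$,

$$P(x^N)-P^*\le C\left(\frac{\operatorname{dist}(x^0)^2+G^2\tau_1^2}{T_2}+G^2\sum_{k=2}^N\frac{\tau_k^3}{T_k^2}\right).\tag{1.4}$$

The corresponding bound for the subgradient method has $\tau_k^2/T_k$ in the sum [5, 18]. The additional factor $\tau_k/T_k$ in Theorem 4.6 has the following consequences, where $R\ge\operatorname{dist}(x^0)$.

- A quadratically decreasing schedule with known horizon $N$ gives $P(x^N)-P^*=O(GR/N)$ (Theorem 4.9).
- If $P-P^*\ge\mu\operatorname{dist}$ on $\mathcal X$, a geometric schedule tuned to $\kappa=\max\{1,G/\mu\}$ gives $\operatorname{dist}(x^k)=O(Re^{-ck/\kappa})$ for all $k$, with an absolute $c>0$ (Corollary 4.8). Geometric subgradient steps give the square of the condition number in place of $\kappa$ [7].
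- If $P$ grows like $\operatorname{dist}^p$ with $p>1$, a tuned polynomial schedule gives $\operatorname{dist}(x^k)=O(k^{-1/(p-1)})$ (Corollary 4.8).

The first two orders are optimal in high dimension among methods that access $A$ through matrix-vector products, already for $P(x)=\|Ax-b\|$; see [1, 14, 15].

The proof has two parts. The first combines subgradient inequalities between distant iterates through a filter, in the manner of Zames–Falb multipliers [19]. The residual that this controls was singled out for matrix games in [12]. The second adapts the moving comparison point of Zamani and Glineur [18], which we pair with a dual comparison point moving backward in time.

## 2. Preliminaries

Let $u=(x,y)$, $\theta(u)=\theta_1(x)+\theta_2(y)$, and $\Omega=\mathcal X\times\mathcal Y$. The optimality conditions of (1.2) say that, for $k\ge1$,

$$\theta(u)-\theta(u^k)\ge(u-u^k)^Tg^k\quad\forall u\in\Omega,\qquad g^k:=\begin{pmatrix}A^Ty^{k-1}-r_k(x^k-x^{k-1})\\-Ax^k-s_k(y^k-y^{k-1})\end{pmatrix}.\tag{2.1}$$

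Equivalently, for all $(x,y)\in\Omega$,

$$\Phi(x^k,y^{k-1})-\Phi(x,y^{k-1})\le r_k(x-x^k)^T(x^k-x^{k-1}),\tag{2.2a}$$

$$\Phi(x^k,y)-\Phi(x^k,y^k)\le s_k(y-y^k)^T(y^k-y^{k-1}).\tag{2.2b}$$

Adding these gives

$$\begin{aligned}\Phi(x^k,y)-\Phi(x,y^{k-1})\le{}&\tfrac{r_k}{2}\big(\|x-x^{k-1}\|^2-\|x-x^k\|^2\big)\\&+\tfrac{s_k}{2}\big(\|y-y^{k-1}\|^2-\|y-y^k\|^2\big)+d_k,\end{aligned}\tag{2.3}$$

where the *defect*

$$d_k:=\Phi(x^k,y^k)-\Phi(x^k,y^{k-1})-\tfrac{r_k}{2}\|x^k-x^{k-1}\|^2-\tfrac{s_k}{2}\|y^k-y^{k-1}\|^2$$

does not depend on $(x,y)$. Set $\Phi_k:=\Phi(x^k,y^k)$ and define the residual

$$B_k:=\theta(u^{k-1})-\theta(u^k)+(u^k-u^{k-1})^Tg^k\ge0.$$

Inserting the definition of $g^k$ shows that

$$B_k=\Phi_{k-1}+\Phi_k-2\Phi(x^k,y^{k-1})-r_k\|x^k-x^{k-1}\|^2-s_k\|y^k-y^{k-1}\|^2.$$

Hence

$$2d_k=B_k+\Phi_k-\Phi_{k-1}.\tag{2.4}$$

Finally, for $x\in\mathcal X$ and $\lambda>0$, we use the Moreau envelope

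$$P_\lambda(x):=\min_{z\in\mathcal X}\Big\{P(z)+\frac{\|z-x\|^2}{2\lambda}\Big\},\qquad P_0:=P.$$

## 3. The failure of every step size rule: An example

Take $\mathcal X=\Re^2$, $A=I$, $\theta_1=\theta_2=0$, and let $\mathcal Y$ be the closed unit disc. Then $P(x)=\|x\|$, and $(0,0)$ is the only saddle point. A related example is used for constant steps in [13]. The argument below rests on the conservation of angular momentum, which is classical for the leapfrog scheme [8].

**Proposition 3.1.** *In this example, let $x^0$ and $y^0$ be linearly independent, and let $r_k,s_k$ be arbitrary positive numbers. If $x^k\to0$, then $\|y^k\|=1$ for infinitely many $k$. In particular, $(x^k,y^k)$ does not converge to the saddle point.*

*Proof.* The iteration reads

$$x^k=x^{k-1}+y^{k-1}/r_k,\qquad y^k=q_k\,(y^{k-1}-x^k/s_k),$$

where $q_k\in(0,1]$, and $q_k<1$ only if $\|y^k\|=1$. Thus $\det(x^k,y^k)=q_k\det(x^{k-1},y^{k-1})$, and this determinant never vanishes. If $x^k\to0$, the determinant tends to zero, so $q_k<1$ infinitely often. ∎

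The proposition applies to every realized sequence of step sizes, so it covers line searches, feedback rules, and random choices. We therefore concentrate on $x^k$.

## 4. The primal convergence of PDHG

### 4.1. Standing assumptions

Throughout this section we assume the following.

- The set $\mathcal Y$ has diameter at most $D$.
- The step sizes satisfy (1.3) with $L\ge\|A\|$, and $G=LD$.

The first condition holds for the usual saddle-point forms of total variation models and for matrix games. For a linear program $\min\{c^Tx\mid Ax\ge b,\ x\ge0\}$ with an optimal multiplier $y^*$, one may restrict each multiplier to $[0,M]$, where $M>\|y^*\|_\infty$, without changing $\mathcal X^*$. Boundedness does not itself prevent cycling: the cycle in [10] persists with $\mathcal Y=[0,2]$.

Replacing $y$ by $Ly$ and $A$ by $A/L$ changes neither $P$ nor $x^k$. In the lemmas and proofs we therefore take

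$$\|A\|\le1,\qquad r_k=1/\tau_k,\qquad s_k=\tau_k,\qquad \operatorname{diam}\mathcal Y\le G,$$

and we write

$$\xi^k:=(x^k-x^{k-1})/\tau_k,\qquad \eta^k:=y^k-y^{k-1}.$$

Note that $\|\eta^k\|\le G$, while no bound on $\xi^k$ is assumed. The constants $C,C_0,C_1,C_2$ are absolute, and $C$ may change from line to line.

### 4.2. The descent property

The main task is to show that the defects do not accumulate: a sum of arbitrarily many consecutive $d_k$ has an upper bound of the same order as a single one. We prove five lemmas.

**Lemma 4.1.** *For $k\ge1$ and $x^*\in\mathcal X^*$,*

$$\|\xi^{k+1}\|\le\|\xi^k\|+G,\tag{4.1}$$

$$0\le P(x^k)-\Phi_k\le G^2\tau_k,\tag{4.2}$$

$$d_{k+1}\le2G^2\tau_k-\tfrac14\tau_{k+1}\|\xi^{k+1}\|^2,\tag{4.3}$$

$$\|x^k-x^*\|\le\|x^{k-1}-x^*\|+G\tau_k.\tag{4.4}$$

*Proof.* Monotonicity of the primal subgradients in (2.1) gives $(A^T\eta^k+\xi^k-\xi^{k+1})^T\xi^{k+1}\ge0$, which implies (4.1). Inequality (4.2) follows from (2.2b). By (2.2b) with $y=y^{k+1}$,

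$$\begin{aligned}\Phi(x^{k+1},y^{k+1})-\Phi(x^{k+1},y^k)&=\Phi(x^k,y^{k+1})-\Phi_k-\tau_{k+1}(\eta^{k+1})^TA\xi^{k+1}\\&\le G^2\tau_k+\tau_{k+1}G\|\xi^{k+1}\|.\end{aligned}$$

Since $G\|\xi\|\le G^2+\|\xi\|^2/4$, this yields (4.3).

Finally, let $(x^*,y^*)$ be a saddle point. The points $x^k$ and $x^*$ are the images of $x^{k-1}+\tau_kA^Ty^{k-1}$ and $x^*+\tau_kA^Ty^*$ under the same proximal map. This map is nonexpansive, which gives (4.4). ∎

**Lemma 4.2.** *There are real numbers $c_1,c_2,\dots$ with $\sum_j|c_j|\le\frac23$ and $\sum_jj^3|c_j|<\infty$ such that the even continuous function*

$$\psi(\omega):=\sum_{j\ge1}c_j\frac{\sin((j+\frac12)\omega)}{\sin(\omega/2)}$$

*satisfies $\psi\le1$ on $[-\pi,\pi]$ and $\psi=1$ on $[-\frac\pi3,\frac\pi3]$. In particular, $\sum_j(j+\frac12)c_j=\frac12$.*

*Proof.* Let $\chi\ge0$ be a nonzero smooth even function supported in $[-\frac\pi6,\frac\pi6]$, and let $\hat\chi(n)=\int\chi(t)\cos nt\,dt$. The function $\varphi(t)=(\chi*\chi)(t-\frac\pi2)$ is nonnegative and supported in $[\frac\pi6,\frac{5\pi}6]$. Its sine series on $[0,\pi]$ is

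$$\varphi(t)=\sum_{j\ge0}b_j\sin((2j+1)t),\qquad b_j=\tfrac2\pi(-1)^j\hat\chi(2j+1)^2,$$

and the $b_j$ decay faster than any power of $j$. Put $c_j=-b_j/b_0$. For $0<\omega\le\pi$ we then have

$$\psi(\omega)=1-\frac{\varphi(\omega/2)}{b_0\sin(\omega/2)},$$

which gives the stated properties of $\psi$. Evaluating the series at $t=\frac\pi2$ shows that $\sum_{j\ge0}|b_j|=\int\chi^2$. Therefore

$$\sum_{j\ge1}|c_j|=\frac{\pi\int\chi^2}{2\hat\chi(1)^2}-1.$$

As $\chi$ tends in $L^2$ to the indicator function of $[-\frac\pi6,\frac\pi6]$, the right-hand side tends to $\frac{\pi^2}6-1<\frac23$. ∎

**Lemma 4.3.** *Let $1\le a<b$, and suppose that $\|\xi^k\|\le V$ and $\|\eta^k\|\le V$ for $a\le k\le b$. Then*

$$\mathcal B:=\sum_{k=a+1}^bB_k\le C_1\tau_aV^2.$$

*Proof.* Put $W=\tau_aV^2$ and $h(i,k)=(g^i-g^k)^T(u^i-u^{i-1})$. For $i>k$, the definition of $g^k$ gives

$$\begin{aligned}h(i,k)={}&\tau_i\sum_{t=k}^{i-1}(\eta^t)^TA\xi^i-\sum_{t=k+1}^{i}\tau_t(\eta^i)^TA\xi^t\\&+\tau_i(\xi^k-\xi^i)^T\xi^i+(\tau_k\eta^k-\tau_i\eta^i)^T\eta^i.\end{aligned}\tag{4.5}$$

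For $i<k$, the first line on the right is replaced by

$$-\tau_i\sum_{t=i}^{k-1}(\eta^t)^TA\xi^i+\sum_{t=i+1}^{k}\tau_t(\eta^i)^TA\xi^t.$$

By (2.1) at index $k-1$, we have $0\le B_k\le h(k,k-1)\le4W$ for $a<k\le b$.

*Step 1: forward and backward inequalities.* Fix $j\ge1$ and let $I_j=\{k\mid a+j+1\le k\le b-j\}$, which may be empty. For $k\in I_j$, apply (2.1) with $u=u^{k+j}$ and with $u=u^{k-j-1}$. Since $\theta(u^i)-\theta(u^{i-1})=(u^i-u^{i-1})^Tg^i-B_i$, the two inequalities become

$$\sum_{l=1}^j\big(h(k+l,k)-B_{k+l}\big)\ge0,\qquad B_k+\sum_{l=1}^j\big(B_{k-l}-h(k-l,k)\big)\ge0.\tag{4.6}$$

*Step 2: summation over $k$.* For $|l|\le j$, the sum $\sum_{k\in I_j}B_{k+l}$ omits at most $2j$ terms of $\mathcal B$. It therefore equals $\mathcal B+O(jW)$.

Define $\tilde\xi^k=\sqrt{\tau_k}\,\xi^k$ and $\tilde\eta^k=\sqrt{\tau_k}\,\eta^k$ for $a\le k\le b$, and set both to zero for all other integers $k$. Let

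$$\gamma(l)=\sum_{k\in\mathbb Z}\big((\tilde\xi^{k+l})^T\tilde\xi^k+(\tilde\eta^{k+l})^T\tilde\eta^k\big),\qquad \beta(l)=\sum_{k\in\mathbb Z}(\tilde\eta^{k+l})^TA\tilde\xi^k.$$

For $1\le l\le j$, the expression $h(k\pm l,k)$ consists of $2l+4$ terms. Each is a factor $\tau_{k+l_0}$ times a product of two vectors with indices $k+l_1$ and $k+l_2$, where $|l_0|,|l_1|,|l_2|\le j$.

Replacing that factor by $\sqrt{\tau_{k+l_1}\tau_{k+l_2}}$ changes the term by at most $(\tau_{k-j}-\tau_{k+j})V^2$. These changes sum over $I_j$ to at most $2jW$. Extending the summation from $I_j$ to $\mathbb Z$ then adds at most $2j+1$ nonzero summands, each of size at most $W$. Thus, for both choices of sign,

$$\sum_{k\in I_j}h(k\pm l,k)=\nu(l)+O(j^2W),\qquad \nu(l):=\gamma(l)-\gamma(0)+\sum_{t=1}^l\beta(-t)-\sum_{t=0}^{l-1}\beta(t).$$

The same $\nu(l)$ appears in both directions because the two updates in (1.2) alternate. Let $Q_j=\sum_{l=1}^j\nu(l)$. Summing (4.6) over $I_j$ gives $j\mathcal B-Cj^3W\le Q_j\le(j+1)\mathcal B+Cj^3W$, that is,

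$$\big|Q_j-(j+\tfrac12)\mathcal B\big|\le\tfrac12\mathcal B+Cj^3W.\tag{4.7}$$

*Step 3: filtering.* Let $\hat\xi(\omega)=\sum_k\tilde\xi^ke^{-\mathrm ik\omega}$, and define $\hat\eta$ likewise. Put $E=\|\hat\xi\|^2+\|\hat\eta\|^2$ and $Z=(A\hat\xi)^*\hat\eta$. Then $|Z|\le E/2$ because $\|A\|\le1$. Parseval's formula and the identity

$$\sum_{t=1}^le^{-\mathrm it\omega}-\sum_{t=0}^{l-1}e^{\mathrm it\omega}=-\mathrm ie^{-\mathrm i\omega/2}\,\frac{1-\cos l\omega}{\sin(\omega/2)}$$

give

$$\nu(l)=-\frac1{2\pi}\int_{-\pi}^{\pi}(1-\cos l\omega)H(\omega)\,d\omega,\qquad H:=E+\frac{\operatorname{Re}(\mathrm ie^{-\mathrm i\omega/2}Z)}{\sin(\omega/2)}.$$

The integrand is bounded in absolute value by $ClE$, so the summations below may be taken inside the integral. Moreover, $H\ge0$ for $\frac\pi3\le|\omega|\le\pi$, since $|\sin(\omega/2)|\ge\frac12$ there. Using

$$\sum_{l=1}^j(1-\cos l\omega)=j+\frac12-\frac{\sin((j+\frac12)\omega)}{2\sin(\omega/2)}$$

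and Lemma 4.2, we obtain

$$\sum_jc_jQ_j=-\frac1{4\pi}\int_{-\pi}^{\pi}(1-\psi)H\,d\omega\le0.$$

Together with (4.7), this yields

$$\tfrac12\mathcal B\le\sum_jc_j\big((j+\tfrac12)\mathcal B-Q_j\big)\le\tfrac13\mathcal B+CW.$$

The assertion follows. ∎

The next lemma turns bounds on sums of defects into a bound for the last iterate. Given $N$ and $\lambda\ge0$, we write

$$\lambda_k:=\lambda+\tau_{k+1}+\dots+\tau_N,\qquad0\le k\le N.\tag{4.8}$$

**Lemma 4.4.** *Let $1\le a<N$ and $\lambda\ge0$. Suppose that numbers $S_i\ge0$ satisfy $\sum_{k=i+1}^ld_k\le S_i$ whenever $a\le i<l\le N$. Put $S_i'=S_i+G^2\tau_i/2$. Then*

$$P_\lambda(x^N)\le P_{\lambda_a}(x^a)+\frac{\tau_{a+1}S_a'}{\lambda_a}+\sum_{i=a+1}^{N-1}\Big(\frac1{\lambda_i}-\frac1{\lambda_{i-1}}\Big)\tau_{i+1}S_i'+G^2\sum_{k=a+1}^N\frac{\tau_k^3}{\lambda_{k-1}^2}.\tag{4.9}$$

*Proof.* Let $w_k=\tau_k/\lambda_{k-1}\in(0,1]$, so that $1-w_k=\lambda_k/\lambda_{k-1}$. Let $\bar x^a$ attain the minimum defining $P_{\lambda_a}(x^a)$, and set

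$$\bar x^k=(1-w_k)\bar x^{k-1}+w_kx^k,\qquad k=a+1,\dots,N.$$

Then let $\bar y^N$ maximize $\Phi(\bar x^N,\cdot)$ on $\mathcal Y$, and set

$$\bar y^{k-1}=(1-w_k)\bar y^k+w_ky^{k-1},\qquad k=N,\dots,a+1.$$

Convexity in $x$ and concavity in $y$ give

$$\begin{aligned}\Phi(\bar x^k,\bar y^k)&\le(1-w_k)\Phi(\bar x^{k-1},\bar y^k)+w_k\Phi(x^k,\bar y^k),\\ \Phi(\bar x^{k-1},\bar y^{k-1})&\ge(1-w_k)\Phi(\bar x^{k-1},\bar y^k)+w_k\Phi(\bar x^{k-1},y^{k-1}).\end{aligned}$$

Subtracting and summing over $k$, we get

$$P(\bar x^N)-P(\bar x^a)\le\sum_{k=a+1}^Nw_k\big(\Phi(x^k,\bar y^k)-\Phi(\bar x^{k-1},y^{k-1})\big).$$

We bound each summand by (2.3) with $(x,y)=(\bar x^{k-1},\bar y^k)$.

For the primal terms, note that $w_kr_k=1/\lambda_{k-1}$ and $\bar x^k-x^k=(\lambda_k/\lambda_{k-1})(\bar x^{k-1}-x^k)$. The $k$th primal term is therefore at most

$$\frac{\|\bar x^{k-1}-x^{k-1}\|^2}{2\lambda_{k-1}}-\frac{\|\bar x^k-x^k\|^2}{2\lambda_k},$$

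and these bounds telescope. If $\lambda=0$, then $\bar x^N=x^N$ and the last quotient for $k=N$ is read as zero.

For the dual terms, let $\delta_k=\|\bar y^k-y^k\|^2\in[0,G^2]$. Since $\delta_{k-1}=(1-w_k)^2\|\bar y^k-y^{k-1}\|^2$, we have $\|\bar y^k-y^{k-1}\|^2\le\delta_{k-1}+2w_kG^2$. Altogether,

$$P_\lambda(x^N)\le P_{\lambda_a}(x^a)+\sum_{k=a+1}^N\frac{\tau_ke_k}{\lambda_{k-1}}+G^2\sum_{k=a+1}^N\tau_kw_k^2,\qquad e_k:=d_k+\frac{\tau_k}2(\delta_{k-1}-\delta_k).$$

As $\tau_k$ is nonincreasing, summation by parts gives $\sum_{k=i+1}^le_k\le S_i'$. A second summation by parts gives $\sum_{k=i+1}^N\tau_ke_k\le\tau_{i+1}S_i'$. Now insert

$$\frac1{\lambda_{k-1}}=\frac1{\lambda_a}+\sum_{i=a+1}^{k-1}\Big(\frac1{\lambda_i}-\frac1{\lambda_{i-1}}\Big)$$

and exchange the order of summation to obtain (4.9). ∎

**Lemma 4.5.** *For all $1\le i<l$,*

$$\sum_{k=i+1}^ld_k\le C_2G^2\tau_i.$$

*Proof.* Suppose first that $\tau:=\tau_i\le\frac32\tau_l$. Let $S$ be the largest of the sums $\sum_{k=a}^bd_k$ with $i<a\le b\le l$, and fix $a,b$ attaining it. By (4.3),

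$$d_k\le\tau\big(2G^2-\tfrac16\|\xi^k\|^2\big),\qquad i<k\le l.\tag{4.10}$$

We may thus assume that $S>0$ and $a<b$. Let

$$V=\max\Big\{10G,\ \max_{a\le k\le b}\|\xi^k\|\Big\}.$$

We bound $S$ from above by a multiple of $V^2$ and, when $V$ is large, from below by a multiple of $V^3$.

For the upper bound, apply Lemma 4.4 with $N=b$, $\lambda=0$, and every $S_i$ equal to $S$. The coefficients $1/\lambda_a$ and $1/\lambda_i-1/\lambda_{i-1}$ in (4.9) sum to $1/\tau_b\le3/(2\tau)$. The last sum in (4.9) is at most $\frac94\tau\sum_{n\ge1}n^{-2}\le4\tau$. Hence

$$P(x^b)\le P(x^a)+\tfrac32S+5G^2\tau.$$

By (4.2), it follows that $\Phi_b-\Phi_a\le\frac32S+6G^2\tau$. Now (2.4) and Lemma 4.3 give

$$S=d_a+\frac12\sum_{k=a+1}^bB_k+\frac12(\Phi_b-\Phi_a)\le5G^2\tau+\frac12C_1\tau V^2+\frac34S.$$

Since $V\ge10G$, we conclude that

$$S\le(1+2C_1)\tau V^2.\tag{4.11}$$

For the lower bound, observe that every partial sum $d_a+\dots+d_k$ with $a\le k\le b$ lies in $[0,S]$, by maximality. Thus every sum of consecutive defects within $[a,b]$ is at least $-S$. Also $d_a\ge0$, so $\|\xi^a\|<4G$ by (4.10).

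Suppose that $V>10G$, and let $\|\xi^n\|=V$ with $a\le n\le b$. Going backward from $n$, (4.1) gives $\|\xi^{n-t}\|\ge V/2$ for all integers $0\le t\le V/(2G)$. None of these indices can reach $a$, since $\|\xi^a\|<V/2$. There are at least $V/(2G)$ of them, and by (4.10) each has $d_{n-t}\le-\tau V^2/50$. Therefore

$$S\ge\frac{\tau V^3}{100G}.$$

Comparison with (4.11) gives $V\le100(1+2C_1)G$. This also holds when $V=10G$, and so $S\le CG^2\tau$ in either case.

For general $i<l$, set $i_0=i$, and let $i_{m+1}$ be the first index in $(i_m,l]$ at which the step size is below $\frac23\tau_{i_m}$. If there is no such index, set $i_{m+1}=l$. Stop on reaching $l$. The case just proved, together with (4.3) for the final term, gives $\sum_{k=i_m+1}^{i_{m+1}}d_k\le CG^2(\frac23)^m\tau_i$. Summing over $m$ completes the proof. ∎

We can now state the descent property.

**Theorem 4.6.** *Under the assumptions of section 4.1, let $1\le a<N$ and $\lambda\ge0$, and let $\lambda_k$ be given by (4.8). Then the sequence generated by (1.2) satisfies*

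$$P_\lambda(x^N)\le P_{\lambda_a}(x^a)+C_0G^2\left(\frac{\tau_a^2}{\lambda_{a-1}}+\sum_{k=a+1}^N\frac{\tau_k^3}{\lambda_{k-1}^2}\right).\tag{4.12}$$

*Proof.* By Lemma 4.5, we may take $S_i=C_2G^2\tau_i$ in Lemma 4.4. For $a\le i<N$ we have $\tau_{i+1}\le\min\{\tau_i,\lambda_i\}$ and $\lambda_{i-1}=\lambda_i+\tau_i$. Hence

$$\frac{\tau_{i+1}}{\lambda_i}\le\frac{2\tau_i}{\lambda_{i-1}},\qquad\frac1{\lambda_i}-\frac1{\lambda_{i-1}}=\frac{\tau_i}{\lambda_i\lambda_{i-1}}.$$

Substituting these in (4.9) gives (4.12) with $C_0=2C_2+2$. ∎

Since $P_{\lambda_a}(x^a)\le P^*+\operatorname{dist}(x^a)^2/(2\lambda_a)$, the choice $a=1$, $\lambda=0$ and (4.4) yield (1.4).

### 4.3. Convergence under a growth condition

We call a nondecreasing function $\alpha:(0,\infty)\to(0,G]$ a *growth modulus* of $P$ if

$$P(x)-P^*\ge\alpha(t)\operatorname{dist}(x)\qquad\text{whenever }x\in\mathcal X\text{ and }\operatorname{dist}(x)\ge t.$$

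The next theorem says that the primal error follows the step size down, provided that the step size does not fall faster than the growth modulus allows.

**Theorem 4.7.** *There are absolute constants $c\in(0,1)$ and $K$ with the following property. Under the assumptions of section 4.1, let $\alpha$ be a growth modulus, and let the finite or infinite sequence $\{\tau_k\}$ satisfy*

$$G\tau_1\ge\operatorname{dist}(x^0),\qquad\frac{\tau_k}{\tau_{k+1}}\le1+c\,\frac{\alpha(G\tau_{k+1})}{G}.\tag{4.13}$$

*Then $\operatorname{dist}(x^k)\le KG\tau_k$ for $k\ge1$, and $P(x^k)-P^*\le CG^2\tau_k$ for $k\ge2$.*

*Proof.* Let $K=19+16C_0$, $M=\lceil K^2\rceil$, and $c=1/(3M)$. By (4.4), $\operatorname{dist}(x^1)\le2G\tau_1$. Let $N\ge2$, and assume the distance bound for all $k<N$. Put

$$\rho=G\tau_N,\qquad m=\lceil G/\alpha(2\rho)\rceil,\qquad\lambda=m\tau_N,\qquad a=\max\{1,N-Mm\}.$$

As long as $\tau_{k+1}\le2\tau_N$, condition (4.13) gives $\tau_k/\tau_{k+1}\le1+2c/m$. Since $e^{2cM}<2$, backward induction from $N$ shows that $\tau_a\le2\tau_N$. Also,

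$$\sum_{k=a+1}^N\frac{\tau_k}{\lambda_{k-1}^2}\le\sum_{k=a+1}^N\Big(\frac1{\lambda_k}-\frac1{\lambda_{k-1}}\Big)\le\frac1\lambda.$$

Theorem 4.6 therefore yields

$$Q:=\frac{\lambda}{\rho^2}\big(P_\lambda(x^N)-P^*\big)\le\frac{\lambda\operatorname{dist}(x^a)^2}{2\lambda_a\rho^2}+8C_0.$$

If $a=1$, then $\operatorname{dist}(x^a)\le4\rho$ and $\lambda_a\ge\lambda$. If $a>1$, then $\operatorname{dist}(x^a)\le2K\rho$ and $\lambda_a\ge M\lambda$. In both cases $Q\le8+8C_0$.

Let $z$ attain the minimum defining $P_\lambda(x^N)$. Then $\|x^N-z\|\le\rho\sqrt{2Q}$. Since $1/\alpha(2\rho)\le\lambda/\rho$, we also have

$$\operatorname{dist}(z)\le2\rho+\frac{P(z)-P^*}{\alpha(2\rho)}\le(2+Q)\rho.$$

Thus $\operatorname{dist}(x^N)\le(3+2Q)\rho\le K\rho$, which closes the induction. The objective bound follows from (4.12) with $a=N-1$ and $\lambda=0$, because $\tau_{N-1}\le2\tau_N$. ∎

The order $\tau_k$ cannot be improved in general. In the example of section 3, convergence of $x^k$ to zero forces $\|x^{k+1}-x^k\|=\tau_{k+1}$ infinitely often.

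**Corollary 4.8.** *Under the assumptions of section 4.1, let $R>0$ satisfy $R\ge\operatorname{dist}(x^0)$. Suppose that for some $\mu>0$ and $p\ge1$,*

$$P(x)-P^*\ge\mu\operatorname{dist}(x)^p\qquad\text{for all }x\in\mathcal X\text{ with }\operatorname{dist}(x)\le R.$$

*Put $\kappa=\max\{1,G/(\mu R^{p-1})\}$.*

(a) *If $p=1$ and $\tau_k=\frac RG(1+c/\kappa)^{1-k}$, then $x^k$ converges to a point of $\mathcal X^*$, and*

$$\operatorname{dist}(x^k)\le KR\,(1+c/\kappa)^{1-k}.$$

(b) *If $p>1$, let $q=1/(p-1)$, $k_0=2^{q+1}\kappa/c$, and $\tau_k=\frac RG\big(\frac{k_0}{k_0+k-1}\big)^q$. Then*

$$\operatorname{dist}(x^k)\le KR\Big(\frac{k_0}{k_0+k-1}\Big)^q.$$

(c) *Let $0<\epsilon<R$, and let $\tau_k$ decrease geometrically from $\tau_1=R/G$ to $\tau_N=\epsilon/G$. This schedule does not depend on $\mu$ or $p$. It gives $\operatorname{dist}(x^N)\le K\epsilon$ whenever*

$$N-1\ge\frac{2\kappa}c\Big(\frac R\epsilon\Big)^{p-1}\log\frac R\epsilon.$$

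*Proof.* By convexity of $P$ on the segment from $x$ to its projection on $\mathcal X^*$, the function $\alpha(t)=(G/\kappa)\min\{1,t/R\}^{p-1}$ is a growth modulus. It remains to verify (4.13).

In (a) it holds with equality. Moreover, (4.4) gives $\|x^k-x^{k-1}\|\le2\operatorname{dist}(x^{k-1})+G\tau_k$. These bounds are summable, so $x^k$ converges.

In (b), use $(1+z)^q\le1+2^qz$ for $z\in[0,1]$, with $z=1/(k_0+k-1)\le2/(k_0+k)$.

In (c), use $e^z\le1+2z$ for $z\in[0,1]$, with $z=\log(R/\epsilon)/(N-1)$, and the inequality $\alpha(G\tau_{k+1})\ge\alpha(\epsilon)$. ∎

If $\theta_1,\theta_2,\mathcal X,\mathcal Y$ are polyhedral, the hypothesis holds with $p=1$ by Hoffman's bound [11]. Part (a) thus covers matrix games, anisotropic TV-$\ell_1$ models, and linear programs with box-constrained multipliers, including the cycling example of [10] with $\mathcal Y=[0,2]$. For $p=2$, part (b) prescribes primal steps of order $1/k$ and dual steps of order $k$, which is the pattern found experimentally in [20].

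### 4.4. Convergence rate in the general case

Without a growth condition, the optimal rate is obtained by letting the primal step size fall almost to zero at the end of the run.

**Theorem 4.9.** *Under the assumptions of section 4.1, fix $N\ge2$ and $\tau_1>0$, and let*

$$\tau_k=\tau_1\Big(\frac{N+1-k}{N}\Big)^2,\qquad k=1,\dots,N.$$

*Then*

$$P(x^N)-P^*\le\frac CN\Big(\frac{\operatorname{dist}(x^0)^2}{\tau_1}+G^2\tau_1\Big).$$

*In particular, if $L=\|A\|$ and $\tau_1=R/G$ with $R\ge\operatorname{dist}(x^0)$, then $P(x^N)-P^*\le C\|A\|DR/N$.*

*Proof.* Apply Theorem 4.6 with $a=1$ and $\lambda=0$. Since $\sum_{i=1}^mi^2\ge m^3/3$, we have $\lambda_{k-1}\ge(N+1-k)\tau_k/3$. Consequently,

$$\frac{\tau_k^3}{\lambda_{k-1}^2}\le\frac{9\tau_1}{N^2},\qquad\frac{\tau_1^2}{\lambda_0}\le\frac{3\tau_1}N,\qquad\lambda_1\ge\frac{N\tau_1}{24}.$$

Together with (4.4), these estimates give

$$P(x^N)-P^*\le\frac{12(\operatorname{dist}(x^0)+G\tau_1)^2}{N\tau_1}+\frac{12C_0G^2\tau_1}N.$$

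The assertion follows. ∎

## 5. Conclusions

No choice of positive scalar step sizes makes the primal-dual pair generated by PDHG converge on every problem. When the dual set is bounded, however, it is enough to decrease the primal step size and increase the dual one with their product fixed at no more than $1/\|A\|^2$. The last primal iterate then attains the optimal $O(1/N)$ rate for a known horizon, and on sharp problems the whole primal sequence attains the optimal linear rate with a tuned geometric schedule.

The absolute constants produced by our proofs are large, so the results identify the right shapes of the schedules rather than practical numerical values. We have not treated unbounded dual sets or step size products that vary with $k$. Both remain to be studied.
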